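# Towards Understanding Why FixMatch Generalizes Better Than Both Supervised Learning and Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for FixMatch assume that the unlabeled data already determine the classes, or that the first pseudo-labels are accurate. We analyze FixMatch when neither holds. Each image carries $d$ independent attributes, any number of which may be as well clustered as the class, and the network is a linear convolutional filter with average pooling. We prove that FixMatch, trained by gradient descent from zero with its usual threshold and CutOut ratio, approaches the Bayes error using $O(\log d)$ labels and $\mathrm{poly}(d)$ unlabeled images. When the attributes are equally strong, every supervised algorithm needs $\Omega(d)$ labels, and so does a standard linear probe on any label-free representation. At small noise FixMatch needs only $(1+\varepsilon)\log_2 d$ labels, whereas no algorithm succeeds with $(1-\varepsilon)\log_2 d$. Its pseudo-labels stay at chance level until just before convergence. It succeeds because the unsupervised loss runs a winner-take-all lottery among the attributes, in which the labels only have to give the right one a head start.

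## 1 Introduction

FixMatch (Sohn et al., 2020) is a standard method of semi-supervised learning (SSL). It labels an image with the network's own confident prediction and trains the network to repeat that prediction on a strongly augmented copy. Li et al. (2025) explained its advantage over supervised learning (SL) on the multi-view data of Allen-Zhu & Li (2023). There SL learns one feature per class, the winner of a lottery decided by the initialization. FixMatch then uses the resulting correct pseudo-labels to learn the other feature.

This explanation leaves open what the labels contribute. In multi-view images the class features have strength at least $1$ and all others at most $0.4$. The unlabeled images therefore reveal the classes, and labels are needed only to name them. Țifrea et al. (2023) made the same observation about earlier SSL theory. They proved that on symmetric two-component Gaussian mixtures no SSL algorithm improves on the rates of both SL and clustering, and they asked for an analysis of why self-training can beat both in practice.

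Real images can be grouped by object, color, pose or background, and unlabeled data cannot say which grouping is wanted. A classifier fitted to a few labels mixes all these attributes, so its pseudo-labels are close to coin flips. One might expect FixMatch to reinforce the mixture.

**Contributions.** We prove that FixMatch instead separates the attributes and keeps the labeled one.

Firstly, FixMatch approaches the Bayes error from $O(\log d)$ labels, even when the unlabeled distribution has $d$ equally good clusterings. On the same data, SL and pretraining followed by a standard linear probe both need $\Omega(d)$ labels. FixMatch's label count is optimal in order, and its leading constant becomes optimal as the noise tends to zero.

Secondly, we identify the mechanism. The unsupervised gradient amplifies the attribute with the largest current weight, even while the pseudo-label accuracy is $1/2+o(1)$. Strong augmentation keeps the logits bounded and so keeps this competition running. Without it, training stays at chance for $\exp(d^{0.9})$ steps.

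Finally, we show that our condition that no attribute be stronger than the class cannot be relaxed by any constant factor, and we give a whitened variant of FixMatch that does not need it.

## 2 Related Works

**SSL Generalization Error.** Wei et al. (2021) analyze minimizers of consistency objectives when the classes expand. For linear classifiers, Frei et al. (2022) prove convergence of self-training on mixtures with rotationally symmetric components. They start from a small constant error, which they obtain with $O(d)$ labels. Chen et al. (2020) show that self-training removes Gaussian spurious features from a classifier that relies little on them. Azar & Nadler (2024) design an SSL algorithm for sparse Gaussian mixtures that beats efficient supervised and unsupervised methods, assuming the low-degree conjecture. More recently, Wu et al. (2026) show that iterated linear self-training favors high-variance directions, and Oberman (2026) obtains fast rates by regularizing on the augmentation graph.

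**Feature Learning.** The lottery among features is due to Allen-Zhu & Li (2023), where it is caused by the activation function. Oh & Yun (2024) show that CutOut helps supervised networks learn rare features. A long search phase followed by fast convergence is familiar from Ben Arous et al. (2021).

**Blind Source Separation.** Training a linear filter on its own decisions is a classical way to separate independent sources (Sato, 1975; Benveniste et al., 1980). It has spurious local minima for binary sources (Mazo, 1980). Schniter & Johnson (2000) give conditions on the initialization under which a related method finds a desired source, and semi-blind methods use a few known symbols (Zarzoso et al., 2010). Tensor power iteration converges to the component with the largest weighted initial coefficient (Anandkumar et al., 2014). The cubic competition below is thus a known principle. We prove that the FixMatch update implements it, despite the threshold, the masks and the labeled loss, and that this gives an optimal label count.

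## 3 Problem Setup

Asymptotic notation refers to $d\to\infty$ with the other constants fixed. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

### 3.1 Multi-Attribute Data Distribution

**Definition 1.** Fix $\sigma>0$ and $B\ge1$. Let $V=(v_1,\dots,v_d)$ be an unknown orthogonal matrix of features, and let $j^*\in[d]$ be an unknown index. A pair $(X,y)$ is generated as follows.

**(a)** Draw independent symmetric attributes $u_1,\dots,u_d$ with $\mathbb E e^{tu_j}\le e^{B^2t^2/2}$ for all $t$. The label $y=u_{j^*}$ is uniform on $\{\pm1\}$.

**(b)** The image $X$ has $P$ patches $x_p=V(u+\xi_p)$, with independent $\xi_p\sim\mathcal N(0,P\sigma^2I)$.

We call $\lambda_j=\mathbb Eu_j^2$ the *strength* of attribute $j$. The distribution is *tied* if every $u_j$ is uniform on $\{\pm1\}$.

Each patch is a noisy view of the same scene. The average patch $\bar x$ has noise $\sigma$ in each direction, and the Bayes error is $\mathrm{err}^*=\Phi(-1/\sigma)$. In the tied case the law of $X$ does not depend on $j^*$.

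### 3.2 FixMatch for Training the Network

**Network.** The logit is $F(X)=\frac1P\sum_p\langle w,x_p\rangle$, and class $+1$ has probability $1/(1+e^{-F(X)})$. We write $\mathrm{err}(w)$ for the test error of $\operatorname{sign}F$.

**SSL Training.** As in Li et al. (2025), the weak augmentation is the identity and the two losses have equal weight. The strong augmentation $\mathcal A$ is CutOut, which sets a random set of $\pi P$ patches to zero. Here $\pi\in(0,1)$ is the mask ratio. A confidence threshold $\tau\in(1/2,1)$ corresponds to the logit threshold $\theta=\log\frac{\tau}{1-\tau}$. Given $N_l$ labeled samples $\mathcal Z_l$ and $N_u$ unlabeled samples $\mathcal Z_u$, the losses are

$$L_s=\mathbb E_{\mathcal Z_l}\log\big(1+e^{-yF(X)}\big),\qquad L_u=\mathbb E_{\mathcal Z_u}\mathbb E_{\mathcal A}\Big[\mathbb 1\{|F(X)|\ge\theta\}\log\big(1+e^{-\hat yF(\mathcal A(X))}\big)\Big],$$

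where $\hat y=\operatorname{sign}F(X)$. As usual, $\hat y$ and the indicator are recomputed at every step and are not differentiated. Training is

$$w^{(0)}=0,\qquad w^{(t+1)}=w^{(t)}-\eta\nabla L_s-\eta\nabla L_u .$$

## 4 Main Results

### 4.1 Results on Test Performance

**Assumption 2.**

**(a)** $\lambda_j\le1$ for all $j$.

**(b)** $\pi\theta<2$.

**(c)** $N_l=\lceil C_1\log d\rceil$, $N_u\ge d^7$ and $\eta=C_2\sqrt{N_l/d}$, for constants $C_1>0$ and $C_2\ge4\sigma^{-2}\sqrt{2\theta/\pi}$.

Part (a) allows every irrelevant attribute to be as strong as the class. Part (b) holds for the usual choices $\tau=0.95$ and $\pi=1/4$, where $\pi\theta\approx0.74$. Define

$$I(\sigma)=\sup_{t\ge0}\big[t-\log\cosh t-\sigma^2t^2/2\big],$$

which increases to $\log2$ as $\sigma\to0$.

**Theorem 3.** *Suppose Assumption 2 holds. Suppose also that $C_1$ is sufficiently large in terms of the other constants, or that the distribution is tied and $C_1>1/I(\sigma)$. Then there is $T=O((d/\log d)^{3/2})$ such that, with probability $1-o(1)$,*

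$$\mathrm{err}(w^{(t)})\le\mathrm{err}^*+O(d^{-1/4})\qquad\text{for all }t\ge T .$$

To compare with other learners, call a learner a *$k$-dimensional probe* if it outputs $\operatorname{sign}f$ with $f$ in a linear space of functions of dimension at most $k$. The space may depend on all the images and on $V$, but not on the labels. Examples include:

- ridge regression, support vector machines, and logistic regression by gradient descent from zero, fitted to the labeled images on *any* frozen label-free representation or kernel ($k=N_l+1$);
- harmonic label propagation ($k=N_l$);
- naming the cells of any clustering into $k$ cells.

**Theorem 4.** *Let the distribution be tied, with $V$ and $j^*$ uniformly random. The expected test error satisfies the following bounds.*

**(a) Supervised learning.** *Every algorithm that sees only $\mathcal Z_l$, with any architecture and augmentation, has error at least $\frac12-\frac2\sigma\sqrt{N_l/d}$.*

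**(b) Pretraining and clustering.** *Every $k$-dimensional probe with $k\le d/2$ has error at least $\frac12-\sqrt{k\log(8ed/k)/d}$, for any $N_u$.*

**(c) All algorithms.** *Every algorithm, even one that knows $V$, has error at least $\frac12-\frac12\sqrt{2^{N_l}/d}$, for any $N_u$.*

Theorem 3 is proved in Appendices A and C–E, and Theorem 4 in Appendix B. Together they show that FixMatch uses exponentially fewer labels than both SL and standard linear probing. Moreover, for every $\varepsilon>0$ and all sufficiently small $\sigma$, FixMatch succeeds on tied data with $\lceil(1+\varepsilon)\log_2d\rceil$ labels. With $(1-\varepsilon)\log_2d$ labels, every algorithm is at chance.

An algorithm designed for this model could run independent component analysis and then test the $d$ candidates on the labels. Part (b) does not exclude this, nor sparse probes or fine-tuning. The content of Theorem 3 is that plain FixMatch achieves the same effect without any such design.

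### 4.2 Results on Feature Learning Process

We monitor the correlations $w_j=\langle w,v_j\rangle$. Let $T_1$ be the first iteration at which $w_{j^*}/\|w\|\ge d^{-1/20}$.

**Theorem 5.** *In the tied case of Theorem 3, the following holds with probability $1-o(1)$.*

**(a) Phase I.** *We have $T_1=\Theta((d/\log d)^{3/2})$. For $1\le t<T_1$, both the test error and the population error rate of the confident pseudo-labels are $\frac12-O(d^{-1/20})$. Nevertheless, at iteration $T_1$,*

$$\max_{j\ne j^*}|w_j|\le d^{-\Omega(1)}\,w_{j^*}.$$

**(b) Phase II.** *After $O(d^{3/5})$ further iterations the error is $\mathrm{err}^*+O(d^{-1/4})$, and it stays there.*

Here is the idea. The first gradient step memorizes the labeled images. It also makes $w_{j^*}$ the largest of $d$ small correlations, by a constant factor. On tied data, the unsupervised gradient then moves $a=w/\|w\|$ according to

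$$\Delta a_j\ \propto\ a_j\big(\Gamma a_j^2+\text{a term common to all }j\big)+\text{higher-order terms}.$$

If $\Gamma>0$, the largest coordinate pulls away from the others.

The threshold and the mask together determine the sign of $\Gamma$. The weight norm grows until the variance that masking adds to the logit reaches a level set by $\theta$. When $\pi\theta<2$, this places the threshold within one noise standard deviation of the decision boundary. We show that the leading attribute then gains on all the others, from chance level to convergence. The other coordinates stay individually small, so the trajectory never approaches a mixture of a few attributes.

Both the augmentation and Assumption 2(a) are needed.

**Proposition 6.** *Take $N_l$ and $\eta$ as in Theorem 3, and let $L_u$ be computed on the whole population. With probability $1-o(1)$, we have $\mathrm{err}(w^{(t)})\ge\frac12-O(\sqrt{\log d/d})$ in each of the following cases.*

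**(a)** *The data are tied, $\mathcal A$ is replaced by the identity, and $1\le t\le\exp(d^{0.9})$.*

**(b)** *The irrelevant attributes are $\mathcal N(0,\lambda)$ for a fixed $\lambda>1$, and $1\le t\le\exp(d^{1/3})$.*

The proof is in Appendix F. Theorem 4(a) and Proposition 6(a) show that neither CutOut nor pseudo-labeling helps on its own here. This agrees with the experiment of Li et al. (2025) in which removing CutOut hurts FixMatch far more than SL.

**Comparison to Other SSL Analysis.** Li et al. (2025) and Frei et al. (2022) argue through the accuracy of the pseudo-labels, which here is near $1/2$ for almost the whole run. The expansion approach of Wei et al. (2021) needs classes that cannot be cut cheaply, whereas here every other attribute cuts each class as cleanly as the label cuts the data. To our knowledge, Theorem 3 is the first guarantee for FixMatch in which the labels must choose among many equally good clusterings.

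### 4.3 Whitened FixMatch

Proposition 6(b) shows that a stronger attribute overrides the labels, which suggests equalizing the strengths first. Let $\Sigma=\mathbb E\,\bar x\bar x^\top$, a statistic of the unlabeled distribution that we take as given. *Whitened FixMatch* uses the logit $\langle w,\Sigma^{-1/2}\bar x\rangle$. Its strong augmentation adds $\mathcal N(0,\beta^2I)$ noise to the whitened input.

**Theorem 7.** *In Definition 1, let $V$ be any invertible matrix, and do not require $\lambda_j\le1$. Suppose $0<\beta^2\theta<2\sigma^2/(B^2+\sigma^2)$. Take $N_l,N_u,\eta$ as in Assumption 2(c), with $C_2$ and then $C_1$ sufficiently large. Then Whitened FixMatch satisfies the conclusion of Theorem 3, with constants independent of $V$.*

## 5 Conclusion

FixMatch can do more than name the clusters of the unlabeled data. When there are many equally good clusterings, it finds the labeled one from logarithmically many labels, starting from chance-level pseudo-labels.

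**Limitations.** (a) Our network is linear and has no bias, and the task is binary with independent symmetric attributes. Our setting therefore does not contain that of Li et al. (2025), and we prove nothing about nonlinear networks. (b) The bound on $N_u$ is not optimized. (c) Proposition 6(a) concerns training without weight decay or normalization, which may also keep the logits bounded. (d) The results are asymptotic in $d$, and we report no experiments.

## A Theorem Statement

Gradient descent from zero commutes with orthogonal changes of basis, so in analyzing FixMatch we take $V=I$ and $j^*=1$. We write $n=N_l$ and $L=\log d$, and we assume that $d$ is large. The positive constants $c,C$ depend only on the fixed parameters and may change between lines. The scalars $G,G',g_0$ and the vectors $g,g'$ are standard Gaussian.

**Definition 8 (pooled model).** The weak and strong views are

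$$z=u+\sigma g,\qquad \tilde z=\kappa(z+\beta g'),$$

with $u,g,g'$ independent, $\kappa\in(0,1]$ and $0<\kappa\beta^2\theta<2\sigma^2$. Their logits are $\langle w,z\rangle$ and $\langle w,\tilde z\rangle$. The $u_j$ are independent, symmetric and sub-Gaussian with a constant parameter $B$. They have variances $\lambda_j$, and $u_1=y+\sigma_0g_0$ with $g_0$ independent of $y$. One of the following holds:

- **(A)** $\sigma_0=0$ and $\lambda_j\le1$ for all $j$;
- **(B)** $\lambda_j=\lambda_1$ for all $j$.

Put $s_*=\sqrt{2\theta/(\kappa\beta^2)}$, so that $s_*>\theta/\sigma$.

**Theorem 9.** *In the pooled model, let $n=\lceil C_1L\rceil$, $N_u\ge d^7$ and $\eta=C_2\sqrt{n/d}$ with $C_2\ge4s_*/\sigma$. Suppose $C_1$ is sufficiently large, or the model is tied and $C_1>1/I(\sigma)$. Let $m_t=w^{(t)}_1/\|w^{(t)}\|$. With probability $1-o(1)$:*

1. *$\|w^{(t)}\|=\Theta(1)$ and $m_t>0$ for all $t\ge1$, and $T_1=O(d/(\eta n))$.*
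2. *$1-m_t^2=O(d^{-1/4})$ for all $t\ge T_1+Cd^{1/10}/\eta$.*
3. *In the tied case, $T_1=\Theta(d/(\eta n))$, and $\max_{j\ge2}|w_j|\le d^{-c}w_1$ at iteration $T_1$.*

**Proof of Theorems 3 and 5.** The average noise of the kept patches has variance $\sigma^2/(1-\pi)$ per coordinate. Its covariance with the average noise of all patches is $\sigma^2$. So CutOut gives case (A) with $\kappa=1-\pi$ and $\kappa\beta^2=\pi\sigma^2$.

For $a=w/\|w\|$, $m=a_1>0$ and $Y=\sum_{j\ge2}a_ju_j$,

$$\mathrm{err}(w)=\mathbb E\,\Phi\Big(-\frac{m+Y}{\sqrt{\sigma^2+\sigma_0^2m^2}}\Big).$$

Since $Y$ is symmetric and $\mathbb EY^2\le C(1-m^2)$, Taylor's theorem gives

$$|\mathrm{err}(w)-\tfrac12|\le C|m|,\qquad \mathrm{err}(w)\le\mathrm{err}^*+C(1-m^2).\tag{1}$$

The first bound holds for either sign of $m$. In the same way, $\mathbb E[y\hat y\mathbb 1\{|F|\ge\theta\}]=O(m)$, because a Gaussian smoothing of a bounded odd function is odd and Lipschitz. Also $\Pr(|F|\ge\theta)\ge c$ when $\|w\|=\Theta(1)$. Both theorems now follow from Theorem 9. ∎

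**Proof of Theorem 7.** Multiplying the inputs by a constant is equivalent to rescaling $\eta$. Up to an orthogonal map, $\sqrt{1+\sigma^2}\,\Sigma^{-1/2}\bar x$ has independent coordinates $c_j(u_j+\sigma g_j)$, where $c_j^2=(1+\sigma^2)/(\lambda_j+\sigma^2)$ and $c_1=1$. These coordinates have equal variances.

Since $\lambda_j\le B^2$, each coordinate contains Gaussian noise of variance at least $\sigma'^2=\sigma^2(1+\sigma^2)/(B^2+\sigma^2)$. Absorb the excess noise into the attributes. This gives case (B) with $\kappa=1$, noise level $\sigma'$ and augmentation level $\beta'=\beta\sqrt{1+\sigma^2}$. The hypothesis says that $\beta'^2\theta<2\sigma'^2$, so Theorem 9 and (1) apply. ∎

## B Results on Supervised Learning and Pretraining

**Proof of Theorem 4(a).** By symmetry take $j^*=1$. The deviations $x_p-\bar x$ are isotropic noise, independent of $V$ and $z$, so only $\bar x=Vz$ matters. Reveal the latent vectors $z_1,\dots,z_n$ of the labeled images to the learner. Let $\Pi$ project onto their span, and put $p=\|\Pi e_1\|$. The coordinates are exchangeable, so $\mathbb Ep^2\le n/d$.

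Given this information, $V$ is known on the span and is a uniformly random isometry on its complement. A test image therefore reveals only $(\Pi z,\|\Pi^\perp z\|)$. Reveal also its irrelevant attributes $u'=(0,u_2,\dots,u_d)$. The two labels then correspond to $z\sim\mathcal N(u'\pm e_1,\sigma^2I)$.

Rotations within the complement do not change the law of the observation. Hence the total variation distance between the two cases is at most $(2p+\Delta)/(2\sigma)$, where

$$\Delta=\big|\|\Pi^\perp(u'+e_1)\|-\|\Pi^\perp(u'-e_1)\|\big|\le\frac{4|\langle u',\Pi e_1\rangle|}{2\|\Pi^\perp e_1\|}.$$

The inequality divides the difference of the squared norms by the sum of the norms.

If $p\le1/2$, then $\mathbb E_{u'}\Delta\le4p$. If $p>1/2$, the distance is at most $1/\sigma\le2p/\sigma$. So its mean over $u'$ is at most $3p/\sigma$, and the error is at least $\frac12-\frac{3}{2\sigma}\mathbb Ep$. ∎

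**Proof of Theorem 4(b).** We use the counting argument of Alon et al. (1985) and Ben-David et al. (2002). Warren's bound (see Alon, 1995) says that $M$ real polynomials of degree at most $2$ in $N\le M$ variables have at most $(16eM/N)^N$ sign patterns. Taking $M=d^2$ and $N=2kd$, the $d\times d$ matrices of rank at most $k$ have at most $Q=(8ed/k)^{2kd}$ sign patterns.

Use the same training images for every value of $j^*$. Condition on them, their attributes, $V$ and the learner's randomness. Let $f_j$ be the output when $j^*=j$. Draw $d$ test images $X_l$ with attributes $u_{lj}$. The matrix $(f_j(X_l))$ has rank at most $k$, and $(u_{lj})$ is a uniform sign matrix. Maximizing over the $Q$ patterns, the sub-Gaussian maximal inequality gives

$$\mathbb E\,\frac1{d^2}\sum_{l,j}u_{lj}\operatorname{sign}f_j(X_l)\le\frac{\sqrt{2\log Q}}{d}=2\sqrt{\frac{k\log(8ed/k)}d}.$$

The left side is one minus twice the average error. ∎

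**Proof of Theorem 4(c).** Condition as in (b). The output is one of at most $2^n$ classifiers $f$, indexed by the label vector. The $u_j$ are orthonormal, so $\sum_j(\mathbb E[f(X)u_j])^2\le1$ for each $f$. The squared correlations achieved for the $d$ targets therefore sum to at most $2^n$. By Cauchy–Schwarz, the average correlation is at most $\sqrt{2^n/d}$. ∎

## C Gradient Calculations and Function Approximation

Write $w=sa$ with $\|a\|=1$. Put $m=a_1$, $S=\langle a,u\rangle$ and $Z=\langle a,z\rangle=S+\sigma G$. Since $\mathbb ES^2\le C$, the density of $Z$ is at least $c$ on any fixed bounded interval, uniformly in $a$.

With $\ell(x)=1/(1+e^x)$, the negative population gradient of $L_u$ is

$$D(w)=\mathbb E\big[\mathbb 1\{s|Z|\ge\theta\}\,\hat y\,\ell(\hat y\langle w,\tilde z\rangle)\,\tilde z\big].$$

Define

$$h(t)=\kappa\,\mathbb E\,\ell(\kappa s(t+\beta G')),\qquad R(t)=\operatorname{sign}(t)\,\mathbb 1\{s|t|\ge\theta\}\,h(|t|),\qquad\psi(x)=\mathbb E\,R(x+\sigma G).$$

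The function $h$ is positive and decreasing. The function $\psi$ is odd. Each of its derivatives is bounded uniformly in $s$, because $|R|\le1$. Put $\chi=\mathbb E\psi'(S)$ and $\Gamma=-\frac13\mathbb E\psi'''(S)$.

**Lemma 10 (growth rates).** *We have $\|D(w)\|\le C$ and $D(w)_j=(A+\omega_j)a_j$, where $|A|,|\omega_j|\le C$ and*

$$|\omega_j-\lambda_j\chi|\le Ca_j^2.\tag{2}$$

*If $u_j$ is a uniform sign, then $\omega_j=\chi+\Gamma a_j^2+O(a_j^4)$. The constant in (2) is at most a constant times $\max_{k\le5}\|\psi^{(k)}\|_\infty$.*

*Proof.* For a unit vector $v$, $|\langle D,v\rangle|\le\mathbb E|\langle\tilde z,v\rangle|\le C$. The components of $g,g'$ orthogonal to $a$ are centered and independent of both logits. Hence $D=\mathbb E[\psi(S)u]+Aa$ with $|A|\le\sigma+\beta$.

Set $\omega_j=\mathbb E[\psi(S)u_j]/a_j$, or $\omega_j=\lambda_j\chi$ if $a_j=0$. Let $f_j(x)=\mathbb E\psi(S-a_ju_j+x)$. Taylor's theorem and the symmetry of $u_j$ give

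$$\omega_j=\lambda_jf_j'(0)+\tfrac16\mathbb E[u_j^4]\,a_j^2f_j'''(0)+O(a_j^4),\qquad\chi=f_j'(0)+\tfrac12\lambda_ja_j^2f_j'''(0)+O(a_j^4).$$

Also $f_j'''(0)=-3\Gamma+O(a_j^2)$. Therefore $\omega_j=\lambda_j\chi+\frac12(3\lambda_j^2-\mathbb Eu_j^4)\Gamma a_j^2+O(a_j^4)$. ∎

Fix $s_-\in(\theta/\sigma,s_*)$.

**Lemma 11 (augmentation regulates the norm).** *There is a constant $s_+\ge C_2\sqrt{\lambda_1+\sigma^2}$ such that, for every $a$,*

$$\langle D,a\rangle\ge c\ \text{ if }s\in[s_-,s_*],\qquad\langle D,a\rangle\le-c\ \text{ if }s\ge s_+-1 .$$

*Proof.* Let $U=\hat y\langle w,\tilde z\rangle$, so that $s\langle D,a\rangle=\mathbb E[\mathbb 1\{s|Z|\ge\theta\}U\ell(U)]$. Given $Z$, the variable $U$ is normal with mean $\alpha=\kappa s|Z|$ and variance $\nu^2=\kappa^2s^2\beta^2$. Let $p$ be its density. Since $\ell(-x)=e^x\ell(x)$ and $p(-x)=e^{-2\alpha x/\nu^2}p(x)$,

$$\mathbb E[U\ell(U)\mid Z]=\int_0^\infty x\,\ell(x)\,p(x)\big(1-e^{x(1-2\alpha/\nu^2)}\big)\,dx .$$

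If $s\le s_*$ and $s|Z|\ge\theta$, then $2\alpha\ge\nu^2$ and the integral is nonnegative. It is continuous and strictly positive on the compact set $s\in[s_-,s_*]$, $|Z|\in[\sigma,2\sigma]$. The lower bound on the density of $Z$ gives the first claim.

For the second, $U\ell(U)\le1-\frac12U_-$, where $U_-$ is the negative part. So for $s\ge s_-$,

$$\langle D,a\rangle\le\frac1s-\frac\kappa2\,\mathbb E\big[\mathbb 1\{|Z|\ge\sigma\}(|Z|+\beta G')_-\big]\le\frac1s-c.\qquad∎$$

The next lemma is the reason the leading attribute wins.

**Lemma 12 (key inequality).** *Let $s\in[s_-,s_+]$, $b^2\in[\sigma^2,\sigma^2+\lambda_1]$ and $\tilde f(x)=\mathbb E\,R(x+bG)$. For all $m\in(0,1]$,*

$$\tilde f(m)/m\ge c,\qquad\tilde f(m)/m-\tilde f'(m)\ge cm^2 .$$

*Proof.* For any smooth odd $f$, integration by parts gives

$$\frac{f(m)}m=\int_0^1f'(mv)\,dv,\qquad\frac{f(m)-mf'(m)}{m^3}=-\frac12\int_0^1(1-v^2)f'''(mv)\,dv.\tag{3}$$

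For $f=\tilde f$, the right sides are continuous in $(s,b,m)$, including at $m=0$. By compactness it suffices to prove that they are positive at every point. Rescale so that $b=1$, and allow any $m\ge0$. The threshold becomes $\vartheta=\theta/(sb)<1$, and $h$ remains positive and decreasing.

For the first quantity,

$$\tilde f(m)=\int_\vartheta^\infty h(t)\,[\varphi(t-m)-\varphi(t+m)]\,dt>0\quad(m>0),\qquad\tilde f'(0)=2\int_\vartheta^\infty t\,h(t)\varphi(t)\,dt>0 .$$

For the second, let $m>0$. Differentiation gives $\tilde f(m)-m\tilde f'(m)=\int_\vartheta^\infty hK_m$, where

$$K_m(t)=[\varphi(t-m)+\varphi(t+m)]\,\big[(1+m^2)\tanh(mt)-mt\big].$$

The last bracket is strictly concave on $t>0$, vanishes at $0$ with slope $m^3$, and tends to $-\infty$. So $K_m$ changes sign once, from positive to negative, at some $t_0>0$. Since $h$ decreases, $(h-h(t_0))K_m\ge0$. Therefore

$$\int_\vartheta^\infty hK_m\ge h(t_0)\int_\vartheta^\infty K_m=h(t_0)\int_0^m[q(x)-q(m)]\,dx,$$

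where $q(x)=\varphi(\vartheta-x)+\varphi(\vartheta+x)=2\varphi(\vartheta)e^{-x^2/2}\cosh(\vartheta x)$. The equality is the case $h\equiv1$ of the formula above, for which $\tilde f(m)=\int_0^mq$. As $\vartheta<1$, we have $(\log q)'(x)=\vartheta\tanh(\vartheta x)-x<0$ for $x>0$. So the last integral is positive.

At $m=0$, the same sign-change argument gives

$$-\tilde f'''(0)=2\int_\vartheta^\infty h(t)(3t-t^3)\varphi(t)\,dt\ge2h(\sqrt3)(1-\vartheta^2)\varphi(\vartheta)>0.\qquad∎$$

For $m>0$, define the ratio vector $r=(w_j/w_1)_{j\ge2}$. Then $\|r\|^2=m^{-2}-1$.

**Lemma 13 (rate gap).** *There is $c_0\in(0,1)$, independent of $C_1$, with the following properties for $s\in[s_-,s_+]$ and all $j\ge2$.*

**(a)** *If $\|r\|_\infty\le c_0$, then $\omega_1-\omega_j\ge cm^2$.*

**(b)** *If $\|r\|_\infty\le1$ and $m\le d^{-1/20}$, then $\chi>0$ and $\omega_1-\lambda_j\chi\ge cm^2$.*

**(c)** *If the model is tied, $m\le d^{-1/20}$ and $\|r\|_\infty\le\bar r$ for a constant $\bar r<1$, then $cm^2\le\omega_1-\omega_j\le Cm^2$.*

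*Proof.* Let $f(x)=\mathbb E\psi(S-my+x)$, which is odd. Then $\chi=f'(m)$. Gaussian integration by parts in $g_0$ gives $\omega_1=f(m)/m+\sigma_0^2\chi$. Thus $\omega_1-\lambda_1\chi=f(m)/m-f'(m)$.

Replace $u_2,\dots,u_d$ one at a time by Gaussians of the same variance. This turns $f$ into a function $\tilde f$ as in Lemma 12. The first three moments agree at each replacement, so Taylor's theorem gives

$$\|f^{(k)}-\tilde f^{(k)}\|_\infty\le C\sum_{j\ge2}a_j^4\le Cm^2\|r\|_\infty^2\qquad(k\le3).$$

Suppose $m\|r\|_\infty$ is below a small constant. Then (3) and Lemma 12 give $f(m)/m\ge c$ and $\omega_1-\lambda_1\chi\ge cm^2$.

It follows that $\omega_1-\lambda_j\chi\ge cm^2$. This is immediate in case (B). In case (A) we have $\omega_1=f(m)/m$, and we write $\omega_1-\lambda_j\chi=\lambda_j(\omega_1-\chi)+(1-\lambda_j)\omega_1$.

Now (2) gives $\omega_1-\omega_j\ge(c-C\|r\|_\infty^2)m^2$, which proves (a). By (3), $\chi=f(m)/m+O(m^2)$, which completes (b). In (c), Lemma 10 gives $\Gamma m^2=\omega_1-\chi+O(m^4)$, so $c\le\Gamma\le C$. It also gives $\omega_1-\omega_j=\Gamma m^2(1-r_j^2)+O(m^4)$. ∎

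## D Induction Hypothesis

Order the irrelevant attributes so that $\lambda_2\ge\dots\ge\lambda_d$. For the labeled samples put $\zeta_i=y_iz_i$ and $\mu=\frac1n\sum_i\zeta_i$. No image is confident at $w=0$, so $w^{(1)}=\eta\mu/2$. Let $\hat D=-\nabla L_u$, and for $j\ge2$ define

$$Y_{ij}=\mu_j\zeta_{ij}-n^{1/4}(\mu_j^2+1/n)\,|\mu_j\zeta_{ij}| .$$

**Lemma 14 (the sample).** *With probability $1-o(1)$:*

**(a)** *$\sup_w\|\hat D(w)-D(w)\|\le d^{-2}$.*

**(b)** *For all $i\ne i'$, we have $\sigma^2d/2\le\|\zeta_i\|^2\le2(\lambda_1+\sigma^2)d$, $\|\zeta_i\|_\infty\le C\sqrt L$ and $|\langle\zeta_i,\zeta_{i'}\rangle|\le C\sqrt{dL}$.*

**(c)** *$\mu_1=1+o(1)$ and $\|r^{(1)}\|_\infty\le\bar r$. Here $\bar r=c_0$ if $C_1$ is sufficiently large, and $\bar r<1$ is a constant in the tied case.*

**(d)** *$\sum_{j=2}^JY_{ij}\ge\frac{\sigma^2(J-1)}{4n}-n^3$ for all $i$ and $J$.*

*Proof.* (a) We have $\ell(x)=\Pr(\Lambda>x)$ for a logistic variable $\Lambda$. By Jensen's inequality over $\Lambda$ and the augmentation, and by treating the two pseudo-labels separately, it suffices to control the class

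$$(z,\tilde z)\mapsto\mathbb 1\{\langle w,z\rangle\ge\theta,\ \langle w,\tilde z\rangle<x\}\,\langle v,\tilde z\rangle,\qquad w\in\mathbb R^d,\ x\in\mathbb R,\ \|v\|=1 .$$

Its subgraphs are Boolean combinations of four halfspaces, so they have VC dimension $O(d)$. Its envelope $\|\tilde z\|$ has $L^2$ norm $O(\sqrt d)$.

For a class of VC-subgraph dimension $k$, the expected uniform deviation over $N$ samples is at most $C\sqrt{k/N}$ times the $L^2$ norm of the envelope (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). Here this is $O(d^{-5/2})$, and Markov's inequality applies.

(b) This follows from sub-Gaussian tails, Bernstein's inequality and a union bound.

(c) The variable $\mu_1-1$ is normal with variance $O(1/n)$. For $j\ge2$, the $\zeta_{ij}$ are independent and distributed as $z_j$. Hence $\max_{j\ge2}|\mu_j|\le2\sqrt{(B^2+\sigma^2)/C_1}$ with probability $1-o(1)$.

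In the tied case, Chernoff's bound gives $\Pr(|\mu_j|\ge x)\le2e^{-nI_x}$, with $I_x=\sup_{t\ge0}[tx-\log\cosh t-\sigma^2t^2/2]$. Since $C_1I_1>1$, some $x<1$ also has $C_1I_x>1$. Take a union bound over $j$ and choose $\bar r\in(x,1)$.

(d) For fixed $i$, the $Y_{ij}$ are independent with variance $O(1)$. We have $\mathbb E[\mu_j\zeta_{ij}]\ge\sigma^2/n$, and the subtracted term has mean $O(n^{-5/4})$. So $\mathbb EY_{ij}\ge\sigma^2/(2n)$.

Put $b_J=\frac{\sigma^2(J-1)}{4n}+n^3$. By the Hájek–Rényi inequality, the probability that some centered partial sum exceeds $b_J$ in absolute value is at most $\sum_J\operatorname{Var}(Y_{iJ})/b_J^2=O(n^{-2})$. Take a union bound over $i$. ∎

From now on we work on this event, and the argument is deterministic. By (b), $\sigma^2d/(3n)\le\|\mu\|^2\le3(\lambda_1+\sigma^2)d/n$. With $s_t=\|w^{(t)}\|$, this gives

$$s_1\in[s_*,s_+],\qquad m_1=\Theta(\sqrt{n/d}),\qquad\|r^{(1)}\|^2=\Theta(d/n).$$

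Let $M_i=\langle w,\zeta_i\rangle$ be the labeled margins, and let $E=-\nabla L_s=\frac1n\sum_i\ell(M_i)\zeta_i$. Marking the next iterate by $+$, the update is

$$w^+=w+\eta(D(w)+e),\qquad e=E+\hat D(w)-D(w).$$

**Lemma 15 (labeled samples stay memorized).** *For all $t\ge1$ we have $M_i\ge\frac25L$ and $s_t\in[s_-,s_+]$. Moreover,*

$$\|E\|_\infty,\|e\|_\infty\le C\sqrt L\,d^{-2/5},\qquad\|e\|\le Cd^{1/10},\qquad0\le\langle w,E\rangle\le CLd^{-2/5}.\tag{4}$$

*Proof.* At $t=1$, Lemma 14(b) gives $M_i\ge c\sqrt{d/n}$. Suppose all margins are at least $\frac25L$. In one step, $\hat D$ changes $M_i$ by at most $C\eta\sqrt d\le C\sqrt L$. The other labeled samples change it by at most $C\eta d^{-2/5}\sqrt{dL}=o(1)$. Sample $i$ itself adds $\frac\eta n\ell(M_i)\|\zeta_i\|^2\ge0$.

If $M_i\ge\frac9{20}L$, the margin therefore stays above $\frac25L$. Otherwise its own contribution is at least $cd^{1/20}/\sqrt n$, and the margin increases. This proves the margin bound. Then (4) follows from $\ell(M_i)\le d^{-2/5}$ and the fact that $x\ell(x)$ decreases for $x\ge2$.

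While $s\le s_+$, (4) gives $(s^+)^2-s^2=2\eta(s\langle D,a\rangle+o(1))$. So $s$ moves by $O(\eta)$ per step. By Lemma 11 it increases on $[s_-,s_*]$ and decreases on $[s_+-1,s_+]$. ∎

**Induction Hypothesis 16.** At iteration $t\ge1$:

- **(I)** if $t<T_1$, then $m_t\ge m_1$, $\|r\|_\infty\le\bar r$ and $\|e\|\le d^{-1/2}m_t^3$;
- **(II)** if $t\ge T_1$, then $m_t\ge d^{-1/20}$ and $\|r\|_\infty\le c_0$.

In both cases $\|e\|_\infty\le d^{-1/5}m^3$; in case (II) this follows from (4). Hence $w_1^+/m=s+\eta(A+\omega_1+e_1/m)=s+O(\eta)$, which is positive. Put $\gamma=\eta m/w_1^+=\Theta(\eta)$. Computing $w_j^+-r_jw_1^+$ gives the exact recursion

$$r_j^+=(1-\gamma\delta_j)\,r_j+\gamma e_j/m,\qquad\delta_j=\omega_1-\omega_j+e_1/m.\tag{5}$$

By Lemmas 10 and 13, $cm^2\le\delta_j\le C$. In particular,

$$\|r^+\|_\infty\le(1-c\gamma m^2)\|r\|_\infty+\gamma m^2d^{-1/5}.\tag{6}$$

So each step preserves the bound on $\|r\|_\infty$, whether it is $\bar r$ or $c_0$.

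## E Proof for FixMatch

We now prove Induction Hypothesis 16 and Theorem 9.

### E.1 Phase I

Let $t\le T_1$, and suppose (I) holds at all iterations $k<t$. At those iterations $\|r\|\ge1$. By (5), $\|r^+\|\le(1-c\gamma m^2)\|r\|+\gamma m^2d^{-1/2}$, and so

$$\|r^+\|^2\le(1-c\gamma m^2)\|r\|^2\le\|r\|^2-c\eta.\tag{7}$$

Thus $m_t\ge m_1$, and (6) gives $\|r^{(t)}\|_\infty\le\bar r$. Put $H_t=\sum_{1\le k<t}\gamma_km_k^2$. Unrolling (5) gives

$$r_j^{(t)}=r_j^{(1)}\prod_{k<t}(1-\gamma_k\delta_{k,j})+\tilde r^{(t)}_j .$$

The remainder starts at zero and satisfies $\|\tilde r^+\|\le(1-c\gamma m^2)\|\tilde r\|+\gamma m^2d^{-1/2}$. Therefore

$$\|\tilde r^{(t)}\|\le Cd^{-1/2},\qquad|r_j^{(t)}|\le e^{-cH_t}|r_j^{(1)}|+Cd^{-1/2}.\tag{8}$$

**The labeled loss is negligible.** Suppose $t<T_1$. To complete (I) we must bound $e$ at iteration $t$, which we do by showing that the margins are large.

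By (7), $1\le\|r^{(t)}\|^2\le e^{-cH_t}\|r^{(1)}\|^2$, so $H_t\le CL$. With (8) this gives

$$\sum_{k<t}\gamma_km_k^2\,(r_j^{(k)})^2\le C\big((r_j^{(1)})^2+1/n\big).\tag{9}$$

At each iteration $k<t$, define $\bar\delta_{k,j}=\omega_1-\lambda_j\chi+e_1/m$. By Lemma 13(b), it is positive and nondecreasing in $j$. Hence the products $\rho_j=\prod_{k<t}(1-\gamma_k\bar\delta_{k,j})$ satisfy

$$1\ge\rho_2\ge\dots\ge\rho_d>0 .$$

By (2), $|\delta_{k,j}-\bar\delta_{k,j}|\le Cm_k^2(r_j^{(k)})^2$. Using (9) and $r_j^{(1)}=\mu_j/\mu_1\in[-1,1]$, we obtain

$$r_j^{(t)}=\rho_j\,\frac{\mu_j}{\mu_1}\Big(1+O(\mu_j^2+1/n)\Big)+\tilde r_j^{(t)}.\tag{10}$$

The implied constant is below $n^{1/4}$ for large $d$. Also $|\zeta_{i1}|+\|\tilde r^{(t)}\|\|\zeta_i\|\le C\sqrt L$. Consequently,

$$\frac{M_i}{w_1}=\zeta_{i1}+\sum_{j\ge2}r_j^{(t)}\zeta_{ij}\ge\frac1{\mu_1}\sum_{j\ge2}\rho_jY_{ij}-C\sqrt L .$$

Since $\rho_j$ is nonincreasing, summation by parts and Lemma 14(d) give

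$$\sum_{j\ge2}\rho_jY_{ij}\ge\frac{\sigma^2}{4n}\sum_{j\ge2}\rho_j-n^3 .$$

By (10), $m_t^{-2}=1+\|r^{(t)}\|^2\le2+C\sum_j\rho_j$. As $w_1=s_tm_t$ and $m_t<d^{-1/20}$, we conclude that

$$M_i\ge s_tm_t\Big(\frac{c}{nm_t^2}-Cn^3\Big)\ge\frac{c\,d^{1/20}}n\ge3L .$$

Thus $\|E\|\le Cd^{-5/2}$. Using $m_t\ge c\sqrt{n/d}$ and $n\to\infty$, we get $\|e\|\le2d^{-2}\le d^{-1/2}m_t^3$. This proves (I) for every $t<T_1$, including $t=1$, where the products are empty.

**The end of Phase I.** By (7), $T_1=O(\|r^{(1)}\|^2/\eta)=O(d/(\eta n))$. If $\bar r=c_0$, then (II) holds at $T_1$.

In the tied case, Lemma 13(c) gives $\delta_j\le Cm^2$ during Phase I. So (5) also gives

$$\|r^+\|^2\ge(1-C\gamma m^2)\|r\|^2\ge\|r\|^2-C\eta .$$

During Phase I, $\|r\|^2$ falls from $\Theta(d/n)$ to at most $d^{1/10}$. Hence $T_1\ge cd/(\eta n)$ and $H_{T_1}\ge cL$. By (8), $\|r^{(T_1)}\|_\infty\le d^{-c}\le c_0$. So (II) holds at $T_1$ in this case too, and part 3 of Theorem 9 is proved.

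### E.2 Phase II

The labeled gradient may now be large in norm, but it is nearly orthogonal to $w$. Suppose (II) holds at the current iteration. By (4) and $\|r\|\le1/m$,

$$\sum_{j\ge2}r_jE_j=\frac{\langle w,E\rangle}{w_1}-E_1\le\frac{CLd^{-2/5}}m,\qquad\Big|\sum_{j\ge2}\gamma\delta_jr_je_j\Big|\le C\eta\|r\|\|e\|\le\frac{CLd^{-2/5}}m .$$

The sampling error contributes at most $d^{-2}/m$ to $\sum_jr_je_j$. Also $\gamma\|e\|^2\le C\sqrt L\,d^{-3/10}$. Squaring (5) and summing over $j$ therefore gives

$$\|r^+\|^2\le(1-c\gamma m^2)\|r\|^2+\gamma\,d^{-1/4}/m^2.\tag{11}$$

If $\|r\|\ge1$, then $m^2\|r\|^2\ge1/2$ and the last term is at most $\gamma d^{-3/20}$. So $\|r\|^2$ decreases by at least $c\eta$.

If $\|r\|\le1$, then $m^2\ge1/2$, and (11) gives

$$\|r^+\|^2\le(1-c\eta)\|r\|^2+C\eta d^{-1/4}\le1 .$$

In both cases $m^+\ge d^{-1/20}$. Together with (6), this proves (II) for all $t\ge T_1$.

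The first case lasts $O(d^{1/10}/\eta)$ steps. After $O(L/\eta)$ more steps, $1-m_t^2\le\|r^{(t)}\|^2\le Cd^{-1/4}$, and this bound persists. Theorem 9 follows. ∎

## F Effect of Strong Augmentation and of Stronger Attributes

In both parts of Proposition 6 we have $\hat D=D$. The concentration bounds used for Lemma 14(b,c) show that, with probability $1-o(1)$,

$$s_1=\Theta(1),\qquad\|a^{(1)}\|_\infty\le C\sqrt{n/d},\qquad\langle a^{(1)},\zeta_i\rangle\ge c\sqrt{d/n},\qquad\|\zeta_i\|\le C\sqrt d,\qquad\|\zeta_i\|_\infty\le C\sqrt L .$$

By (1), it suffices to show that $|m_t|\le C\sqrt{n/d}$.

**Proof of Proposition 6(a).** Now $\kappa=1$, $\beta=0$ and $h(t)=\ell(st)$. Lemma 10 still applies. For $s\ge s_1$, the lower bound on the density of $Z$ gives

$$\langle D,a\rangle=\mathbb E[ZR(Z)]\ge c/s^2 .$$

Since $R$ is odd, $\psi(x)=\int_0^\infty R(t)[\varphi_\sigma(x-t)-\varphi_\sigma(x+t)]\,dt$, where $\varphi_\sigma$ is the $\mathcal N(0,\sigma^2)$ density. So for $k\le5$,

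$$\|\psi^{(k)}\|_\infty\le C\int_0^\infty tR(t)\,dt\le C/s^2 .$$

Hence $|\omega_j-\chi|\le Ca_j^2/s^2$.

We show by induction that $|a_j^{(t)}-a_j^{(1)}|\le|a_j^{(1)}|/n+1/d$ for all $j$. While this holds, $\|a\|_\infty^2\le Cn/d$ and $\|a-a^{(1)}\|\le2/n$. The margins are then at least $cs\sqrt{d/n}$, so $\|E\|\le d^{-3}s^{-2}$ and $\langle a,E\rangle\ge0$.

It follows that $s^+\ge s+c\eta/s^2$. Thus $s_t^3\ge c(1+\eta t)$, and

$$\sum_{k\le t}\eta/s_k^3\le C\log(2+t)\le Cd^{0.9}.$$

The vector $w^+$ is a positive multiple of the vector with coordinates $a_j+\gamma((\omega_j-\chi)a_j+E_j)$, where $\gamma=\eta/(s+\eta(A+\chi))=\Theta(\eta/s)$. Normalizing gives

$$a_j^+=a_j\Big(1+O\Big(\frac{\eta n}{ds^3}\Big)\Big)+O\Big(\frac\eta{d^3s^3}\Big).$$

The accumulated relative change is $O(nd^{-0.1})=o(1/n)$, and the accumulated additive change is $O(d^{-2})$. This closes the induction. ∎

**Proof of Proposition 6(b).** Lemmas 10–12 use only that the variances are bounded, so they hold with constants depending on $\lambda$, and with $b^2$ ranging up to $\sigma^2+\lambda$. Write $w=(w_1,w_\perp)$.

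Suppose that up to the current iteration $|m|\le C\sqrt{n/d}$ and all margins are at least $c\sqrt{d/n}$. Then $\|E\|\le\exp(-d^{2/5})$, and $s\in[s_-,s_+]$ as in Lemma 15.

Gaussian integration by parts gives $\omega_j=\lambda\chi$ for $j\ge2$, while $\omega_1=\chi+O(m^2)$. By Lemma 12, $\chi=\tilde f'(m)\ge c$. So $\omega_1<\omega_j$. Up to the term $\eta E$, one step multiplies $w_\perp$ by a positive scalar and $w_1$ by a smaller positive scalar.

The direction of $w_\perp$ therefore moves by at most $C\eta\|E\|$ per step, and $|w_1|/\|w_\perp\|$ increases by at most the same amount. Over $\exp(d^{1/3})$ steps these changes total $o(1/d)$, so both suppositions persist. ∎
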